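# What Bounded Distortion Can Hide: The Privacy Law of Two-Input Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** The output of a secure computation leaks information about its inputs. One remedy is to perturb the output by at most a prescribed amount $\Delta$. We give a closed formula for the largest min-entropy that an input can retain under this constraint. It covers every fixed non-constant integer polynomial in two inputs from $\{1,\dots,N\}$, every $\Delta$, and all priors comparable to the uniform one. The formula is accurate to $O(1)$ bits outside one explicit regime. In that regime its error is at most $\log\log N+O(1)$ bits, and an error of this order does occur. In particular, let the polynomial have degree $d$ and a leading form that is not a multiple of a power of a linear form. Then every mechanism with $2\Delta+1\le N^{d-2}\log N$ leaves at most $\log\log N+O(1)$ of the input's $\log N$ bits. The proof rests on a sharp spacing theorem for lattice points. That theorem also reduces the loss in the Robert–Sargos inequality to one logarithm, and gives the exponent suggested by Brüdern and Wooley for sums of two like powers in almost all short intervals.

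**Keywords:** Quantitative information flow, bounded distortion, min-entropy, lattice points

## 1 Introduction

Secure Multi-party Computation (SMC) hides everything about the inputs except what follows from the output. When few honest parties take part, a great deal may follow. Ah-Fat and Huth [1] studied the remedy of publishing a value that is always within $\Delta$ of the true output. They showed that this gains at most $\log(2\Delta+1)$ bits of min-entropy, and they optimised the gain for a class of *sparse* functions. Their algorithms enumerate all inputs. Among the goals they left open are a treatment of non-sparse functions and closed formulas for large input domains.

We meet both goals for polynomials with two private inputs. A polynomial of degree $d$ sends $N^2$ input pairs into a range of length about $N^d$. If the outputs are evenly spread, a distortion below $N^{d-2}$ can confuse very few of them. If they form clusters, a well-designed mechanism can merge each cluster and obtain privacy much more cheaply. Our main task is to show that substantial clustering occurs only when the leading form is a multiple of a power of a linear form. We call such polynomials *flat*, and all others *curved*.

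**Contributions.** For a fixed integer polynomial in two inputs, and priors as in Assumption 1, we prove the following.

1. A closed formula gives the optimal min-entropy for every $\Delta$ (Theorem 2). Its error is $O(1)$ bits for flat polynomials, and for curved ones when $2\Delta+1\ge N^{d-2}\log N$. Otherwise the error is at most $\log\log N+O(1)$ bits.
2. For curved polynomials below that threshold, an observer can narrow both inputs down to $O_\epsilon(\log N)$ candidate pairs with probability $1-\epsilon$, whatever the mechanism (Theorem 3).
3. For uniform priors, a class of curved polynomials and an intermediate range of $\Delta$, we determine the optimum to within $o(1)$ bits. Plain truncation attains it (Theorem 4).
4. The underlying spacing theorem holds for any smooth curve of non-vanishing curvature (Theorem 1). It improves two known estimates in number theory (Corollary 2).

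**Outline of Paper.** Sections 2 and 3 describe earlier work and our approach. Sections 4 and 5 give the background and the model. Section 6 proves the spacing theorem, Section 7 the privacy law, and Section 8 its two refinements. Section 9 evaluates the law on examples, Section 10 discusses its limits, and Section 11 concludes.

**Notations.** We write $[\![a;b]\!]$ for an integer interval, $\log$ for the binary logarithm, $e(u)=\exp(2\pi iu)$, and $\hat g(t)=\int g(u)e(-tu)\,du$. The symbols $f_y,f_z$ denote partial derivatives. We write $A\ll B$ for $A=O(B)$, and $A\asymp B$ when also $B\ll A$. Implied constants may depend on the fixed functions, sectors and prior constants. They never depend on $N$, $\Delta$ or another scale parameter. The letter $K$ denotes a sufficiently large constant, chosen anew in each argument. A *sector* is a closed planar cone of angle in $(0,\pi)$, with the origin removed.

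## 2 Related Works

**Information Flow in SMC.** We measure secrecy by min-entropy, following Smith [4]. Ah-Fat and Huth derived a closed formula for the leakage of an undistorted affine function of two honest inputs [2]. They optimised independent bounded noise in [3] and output-dependent noise in [1]. Their optimality results in [1] concern sparse functions, and for non-uniform priors they compare deterministic mechanisms only.

**Hard Distortion Constraints.** Liao, Kosut, Sankar and Calmon [5] express the optimal maximal $\alpha$-leakage under a hard constraint as an optimisation over output distributions. Our question is the value of such an optimum for arithmetic functions and one targeted input. The one-bit rounding argument in Lemma 1 is elementary, and a similar idea appears in work on private approximation [6].

**Values of Polynomials.** Distinct values have been counted precisely for $y^2+z^2$ [10] and for binary forms of degree at least three with non-zero discriminant [11]. Those counts do not say how far apart the values are. Sharp short-interval results exist for sums of two squares [12]. For $d\ge3$, Brüdern and Wooley [9] showed that almost all intervals of length $U^{\theta_d+\epsilon}$ near $U$ contain a sum of two positive $d$-th powers, with $\theta_3=7/18$. They suggested that their estimate should hold for every exponent above $1-2/d$.

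**Spacing Estimates.** For fixed $\alpha\ne0,1$, Robert and Sargos [7] bounded the number of integer solutions of
$$|n_1^\alpha+n_2^\alpha-n_3^\alpha-n_4^\alpha|\le\delta R^{\alpha-1},\qquad R<n_i\le 2R,\tag{1}$$
by $O(\delta R^{3+\epsilon}+R^{2+\epsilon})$. Huang's theorem on rational points near hypersurfaces [8] improves this to $O(\delta R^3+R^2\exp(c\sqrt{\log R}))$. Both proofs alternate Poisson summation with a positivity argument, and we borrow that scheme. What is new here is a version in which each round costs only an *additive* constant. Our version also accommodates the lower-order terms of a polynomial.

## 3 Objectives and Methodology

Three questions determine our approach.

Q1 Which mechanisms do we compare?

Q2 Which computations do we cover?

Q3 How do we avoid enumerating the inputs?

**A1: Mechanisms.** We allow every channel that respects the distortion bound, even one that reads the inputs. Our positive results use only truncation of the output. The theorems therefore hold equally for the randomised and the deterministic $\Delta$-approximations of [1].

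**A2: Computations.** There is one targeted input $y$ and one further honest input $z$. Inputs of colluding parties are treated as fixed and absorbed into the coefficients. Arithmetic is over $\mathbb Z$.

**A3: Method.** Up to a constant factor, the optimal vulnerability is a lattice-point count. We bound it from above by studying where $f_z$ is small. We bound it from below by proving that the outputs meet most intervals slightly longer than their average gap.

## 4 Background

**Definition 1.** For discrete random variables $Y$ and $O$, the Bayes vulnerability is $\mathrm V(Y\mid O)=\sum_o\max_y p(y,o)$. The conditional min-entropy is $\mathrm H(Y\mid O)=-\log\mathrm V(Y\mid O)$.

Thus $\mathrm V(Y\mid O)$ is the best probability of guessing $Y$ from $O$.

We use the following standard form of stationary phase [13, Theorems 7.7.1 and 7.7.5]. Let $J$ be a compact interval, and let real functions $\Psi,u$ range over bounded subsets of $C^\infty(J)$. Suppose that $u$ is supported in a fixed compact subset of the interior of $J$, that $|\Psi'|+|\Psi''|\gg1$, and that $\Psi$ has at most one critical point $\theta_0\in J$. Then, uniformly for $\Lambda\ge1$,
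$$\int_J u\,e(\Lambda\Psi)\,d\theta=\frac{u(\theta_0)\,e(\Lambda\Psi(\theta_0)\pm\frac18)}{|\Lambda\Psi''(\theta_0)|^{1/2}}+O(\Lambda^{-3/2}).\tag{2}$$
The sign is that of $\Psi''(\theta_0)$. The main term is absent if there is no critical point.

## 5 Information Flow Under Bounded Distortion

**Assumption 1.** The polynomial $f\in\mathbb Z[y,z]$ is fixed and has degree $d\ge1$. Its homogeneous part of degree $d$ is $F$. The input $X=(Y,Z)$ ranges over $\mathbb D=[\![1;N]\!]^2$, with $N\ge2$. For fixed $c_1,c_2>0$, the prior satisfies $p(x)\le c_2/N^2$ on $\mathbb D$ and $p(x)\ge c_1/N^2$ on $[\![1;\lfloor N/2\rfloor]\!]^2$.

This includes the uniform and linear priors of [1]. The two inputs need not be independent.

**Definition 2.** Let $\Delta\ge0$ be an integer and put $L=2\Delta+1$. A *$\Delta$-mechanism* is a channel $\mathscr G$ from $\mathbb D$ to $\mathbb Z$ such that $|\mathscr G(x)-f(x)|\le\Delta$ always holds. We set
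$$\mathrm V_\Delta=\min_{\mathscr G}\mathrm V(Y\mid\mathscr G(X)),\qquad \mathrm H_\Delta=-\log\mathrm V_\Delta .$$
A *block* is an interval $[\![jL;jL+L-1]\!]$ with $j\in\mathbb Z$. *Truncation* publishes the centre of the block containing $f(x)$. Its vulnerability is $\mathrm V_\Delta^{trunc}$.

**Definition 3.** The polynomial $f$ is *flat* if $F=c(q_1y+q_2z)^d$ for a constant $c$ and coprime integers $q_1,q_2$. Otherwise it is *curved*.

Allowing real $q_1,q_2$ gives the same class, since $F$ has integer coefficients.

For $\Omega\subseteq\mathbb D$, define
$$S(\Omega)=\sum_{\text{blocks }I}\ \max_y\ \big|\{z:(y,z)\in\Omega,\ f(y,z)\in I\}\big|,\qquad S_N=S(\mathbb D).$$

**Lemma 1.** We have $\mathrm V_\Delta\le\mathrm V_\Delta^{trunc}\le2\mathrm V_\Delta$. Consequently,
$$\frac{c_1S_{\lfloor N/2\rfloor}}{2N^2}\le\mathrm V_\Delta\le\frac{c_2S_N}{N^2}.$$

*Proof.* Let $y_I$ be a best guess for $Y$ given that $f(X)\in I$. The output of any $\Delta$-mechanism is compatible with at most two blocks. Choosing one of them uniformly and guessing its $y_I$ succeeds with probability at least $\mathrm V^{trunc}_\Delta/2$. The second claim follows from Assumption 1 and the identity $\mathrm V_\Delta^{trunc}=\sum_I\max_yp(Y=y,\ f(X)\in I)$. □

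**Lemma 2.** The function $S$ is monotone and subadditive, and $S_N\ge N$. Moreover:

1. If $f(\Omega)$ meets exactly $n$ blocks, then $n\le S(\Omega)\le\min(|\Omega|,nN)$.
2. If $|f_z|\ge\lambda>0$ on $\Omega$, then each block contributes $O(1+L/\lambda)$ to $S(\Omega)$. If also $|f|\ll U$ on $\Omega$ and $U\ge L$, then $S(\Omega)\ll U/L+U/\lambda$.
3. If points of $\Omega$ mapped into a common block always satisfy $|y-y'|\le h$, then $S(\Omega)\ge|\Omega|/(h+1)$.

*Proof.* The opening claims and item 1 follow from the definition. Item 3 is the pigeonhole principle in each block. For item 2, fix $y$. The real set $\{z:|f_z(y,z)|\ge\lambda\}$ is a union of $O(1)$ intervals. On each of them $f$ is monotone and maps at most $1+L/\lambda$ integers into a given block. □

## 6 Spacing of Outputs

The next theorem will be applied to $\Phi=|f|^{1/d}$.

**Theorem 1.** Let $\Gamma$ be a sector. Let $\phi>0$ and $\psi$ be smooth real functions on an open cone containing $\Gamma$, homogeneous of degrees $1$ and $0$ respectively. Assume that the curve $\phi=1$ has nowhere vanishing curvature. Let $\Phi:\Gamma\cap\mathbb Z^2\to\mathbb R$ satisfy
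$$\Phi(x)=\phi(x)+\psi(x)+O(1/|x|).$$
Then the following hold for all $R\ge2$ and $\delta>0$.

1. The number of pairs with $|x|,|x'|\le R$ and $|\Phi(x)-\Phi(x')|\le\delta$ is $O(\delta R^3+R^2\log R)$.
2. The set of $u\in[R,2R]$ at distance more than $\delta$ from every value of $\Phi$ has measure $O(\delta^{-1}\log R)$.

*Proof.* We build an exponential sum from the values of $\Phi$ and show that it almost equals a dual sum. We then compare their mean squares.

**Step 1: Coordinates that absorb $\psi$.** Fix $v\in\Gamma$ with $\phi(v)=1$. Parametrise a short arc of $\phi=1$ centred at $v$ by arc length, as $\gamma:J\to\mathbb R^2$. Put $\eta=(\nabla\phi)\circ\gamma$. Euler's identity and the curvature assumption give
$$\eta\cdot\gamma=1,\qquad\eta\cdot\gamma'=0,\qquad\eta'\cdot\gamma=0,\qquad\eta'\cdot\gamma'=-\eta\cdot\gamma''\ne0 .$$
Hence $\eta,\eta'$ are linearly independent, and we may define a smooth $\beta:J\to\mathbb R^2$ by
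$$\eta\cdot\beta=-\psi\circ\gamma,\qquad\eta'\cdot\beta=-(\psi\circ\gamma)'.$$
Differentiating the first equation gives $\eta\cdot\beta'=0$. Thus $\beta'=b\gamma'$ for a smooth scalar function $b$.

For a large constant $s_0$, consider the map
$$x=s\gamma(\theta)+\beta(\theta),\qquad s\ge s_0,\ \theta\in J.$$
Its Jacobian is $(s+b)\det(\gamma,\gamma')\ne0$. It is also injective. Indeed, if $(s,\theta)$ and $(s_1,\theta_1)$ have the same image, taking determinants with $\gamma(\theta_1)$ gives $s|\theta-\theta_1|\ll|\theta-\theta_1|$, which forces $\theta=\theta_1$. On the image we have
$$\nabla s=\eta(\theta),\qquad\nabla\theta=\frac{\eta'}{(s+b)\,\eta'\cdot\gamma'},$$
so all derivatives of positive order of $s(x)$ and $\theta(x)$ are bounded. Taylor's formula and the choice of $\beta$ give
$$\phi(x)+\psi(x)=s(x)+O(1/s(x)).\tag{3}$$

Choose a smooth $a\ge0$, compactly supported in the interior of $J$ and equal to $1$ near its centre. Every sufficiently distant $x$ in a thin sector around $v$ lies in the image and has $a(\theta(x))=1$. This is because $\det(\gamma(\theta),x-\beta(\theta))$ changes sign on an interval where $a=1$. If $v$ is interior to $\Gamma$, we also arrange that the image lies in $\Gamma$.

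**Step 2: Two exponential sums.** Put $w(x)=a(\theta)(s+b)^{-1/2}|\det(\gamma,\gamma')|^{-1}$ on the image and $w=0$ elsewhere. Then
$$w(x)\,dx=a(\theta)(s+b(\theta))^{1/2}\,ds\,d\theta .$$
Let $g=g_0*g_0$, where $g_0$ is smooth, even, positive on $(-\frac12,\frac12)$ and zero elsewhere. Then $g>0$ exactly on $(-1,1)$, and $\hat g\ge0$.

Let $\mathcal M$ be the set of integer vectors of the form $m=\lambda_m\eta(\theta_m)$ with $\lambda_m>0$ and $\theta_m\in J$. Since $J$ is short, distinct $\theta$ give non-parallel vectors $\eta(\theta)$. So this representation is unique, and $\lambda_m\asymp|m|$. Put $w_m=a(\theta_m)|m\cdot\gamma''(\theta_m)|^{-1/2}$ and define
$$W(r,t)=\sum_{x\in\mathbb Z^2}w(x)\,g(s(x)-r)\,e(ts(x)),$$
$$W^*(r,t)=\sum_{m\in\mathcal M}w_m\,\hat g(\lambda_m-t)\,e(-m\cdot\beta(\theta_m))\,e(-r\lambda_m).$$
A unit interval at height $u$ contains $s(x)$ or $\lambda_m$ for $O(1+u)$ lattice points, each of weight $O((1+u)^{-1/2})$. As $\hat g$ decays rapidly, for $r,t\ge0$ we get
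$$|W(r,t)|\ll(1+r)^{1/2},\qquad|W^*(r,t)|\ll(1+t)^{1/2}.\tag{4}$$

**Step 3: Duality.** Let $r\ge r_0=s_0+2$. Put $\varrho(s)=\int a(s+b)^{1/2}d\theta\asymp s^{1/2}$ and
$$M(r,t)=\int\varrho(s)g(s-r)e(ts)\,ds=O\big(r^{1/2}(1+|t|)^{-2}\big).$$
We claim that there is a constant $\omega$ of modulus $1$ such that, for $t\ge0$,
$$W=M+\omega\,e(rt)\,W^*+O\Big(\frac{(r+t)^{1/2}}r+\frac1{(1+t)^2}\Big).\tag{5}$$

Poisson summation gives $W=\sum_{m\in\mathbb Z^2}I_m$, where $I_0=M$ and
$$I_m=\int g(s-r)e(ts)\,E_m(s)\,ds,\qquad E_m(s)=\int a\,(s+b)^{1/2}e\big(-m\cdot(s\gamma+\beta)\big)\,d\theta .$$

First let $|m|>K(r+t)$, and write $I_m$ as an integral over $x$. Its amplitude has bounded derivatives and support of area $O(r)$. The phase $(ts(x)-m\cdot x)/|m|$ has gradient of length at least $1/2$, and bounded derivatives. Four integrations by parts give $|I_m|\ll r|m|^{-4}$, so these terms total $O(1/r)$. The terms of $W^*$ with $|m|>K(r+t)$ also total $O(1/r)$, by the decay of $\hat g$.

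For the remaining $m\ne0$, apply (2) to $s^{-1/2}E_m(s)$ with
$$\Lambda=s|m|,\qquad\Psi=-\frac{m}{|m|}\cdot\Big(\gamma+\frac\beta s\Big),\qquad u=a\,(1+b/s)^{1/2}.$$
Its hypotheses hold uniformly, because $\gamma',\gamma''$ are independent and $s_0$ is large. Since $\Lambda\Psi'=-(s+b)\,m\cdot\gamma'$, a critical point exists exactly when $m\in\pm\mathcal M$, and it does not depend on $s$. For $m\in\mathcal M$ the factors $(s+b)^{1/2}$ cancel, and we obtain
$$E_m(s)=\omega\,w_m\,e\big(-s\lambda_m-m\cdot\beta(\theta_m)\big)+O(s^{-1}|m|^{-3/2}).$$
Here $\omega=e(\pm1/8)$ is constant because $\eta\cdot\gamma''$ has constant sign. For $m\in-\mathcal M$ we use $E_m=\overline{E_{-m}}$. For all other $m$ only the error term is present.

Now integrate in $s$. The main terms from $\mathcal M$ give the corresponding terms of $\omega e(rt)W^*$. Those from $-\mathcal M$ total at most $\sum_{m\in\mathcal M} w_m\hat g(\lambda_m+t)\ll(1+t)^{-2}$. The errors, summed over $|m|\le K(r+t)$, total $O((r+t)^{1/2}/r)$. This proves (5).

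**Step 4: An additive recursion.** For $R,T\ge1$, define
$$A(R,T)=\frac1{RT}\int_0^\infty\!\!\int_0^\infty|W(r,t)|^2\exp\Big(-\frac{\pi r^2}{R^2}-\frac{\pi t^2}{T^2}\Big)\,dr\,dt ,$$
and define $A^*(R,T)$ in the same way from $W^*$.

Put $\xi=1+\min(r,t)$ and $\zeta=1+\max(r,t)$. We have $\big||W|-|W^*|\big|\ll\zeta^{1/2}/\xi$, by (5) when $r\ge r_0$ and by (4) otherwise. Also $\min(|W|,|W^*|)\ll\xi^{1/2}$, by (4). Therefore
$$\big||W|^2-|W^*|^2\big|\ll(\zeta/\xi)^{1/2}+\zeta/\xi^2 .$$
Under the weight defining $A$, the function $((1+r)/(1+t))^{1/2}$ integrates to $O((R/T)^{1/2})$, and $(1+r)/(1+t)^2$ integrates to $O(R/T)$. By symmetry,
$$|A(R,T)-A^*(R,T)|\ll R/T+T/R.\tag{6}$$

Since $|W|$ is even in $t$, we can expand the square and integrate over all real $t$. Writing $s=s(x)$ and $s'=s(x')$, we get
$$A(R,T)=\frac1{2R}\int_0^\infty\! e^{-\pi r^2/R^2}\sum_{x,x'}w(x)w(x')\,g(s-r)g(s'-r)\,e^{-\pi T^2(s-s')^2}\,dr.\tag{7}$$
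All terms are non-negative, so $A$ is non-increasing in $T$.

Let $A_0,A_0^*$ be the same quantities for $\psi=0$, that is $\beta=0$, with $\gamma,a,g$ unchanged. Then (6) and (7) apply to them too. The same calculation in the variable $r$ gives
$$A_0^*(R,T)=\frac1{2T}\int_0^\infty\! e^{-\pi t^2/T^2}\sum_{m,m'}w_mw_{m'}\,\hat g(\lambda_m-t)\hat g(\lambda_{m'}-t)\,e^{-\pi R^2(\lambda_m-\lambda_{m'})^2}\,dt.$$
So $A_0^*$ is non-increasing in $R$. Alternating the two monotonicity properties with (6), we find
$$A_0^*(2R,2R)\le A_0^*(R,2R)\le A_0(R,2R)+O(1)\le A_0(R,R)+O(1)\le A_0^*(R,R)+O(1).$$
By (4), $A_0^*(R,R)\ll1$ for $1\le R\le2$. Hence $A_0^*(R,R)\ll\log 2R$ for all $R\ge1$.

For general $\psi$, extend the $r$-integral in $A^*$ to $\mathbb R$, expand the square and integrate in $r$. Bounding the factors $e(\pm m\cdot\beta(\theta_m))$ by $1$ then gives $A^*\le2A_0^*$. This is the classical majorant principle [14, Chapter 7]. Monotonicity and (6) now yield
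$$A^*(R,T)\ll\log 2R\quad(1\le T\le R),\qquad A(R,T)\ll\frac RT+\log 2R\quad(R,T\ge1).\tag{8}$$
For $T\ge R$, the second bound uses $A(R,T)\le A(R,R)$.

**Step 5: Close pairs.** Consider pairs with $a(\theta(x))=a(\theta(x'))=1$, with $s,s'\le R$ and with $|s-s'|\le\delta$. If $\delta\le1$, each contributes $\gg R^{-2}$ to (7) at $T=1/\delta$. By (8), their number is $O(\delta R^3+R^2\log R)$. The same bound holds for $\delta>1$, as each $x$ then has $O(\delta R)$ partners.

Cover $\Gamma$ by finitely many thin sectors from Step 1, and cut these into dyadic shells $|x|\asymp R'$. The $O(1)$ points near the origin form one further piece. By (3), replacing $s$ with $\Phi$ in a shell changes $\delta$ by $O(1/R')$. Each shell therefore has $O(\delta R'^3+R'^2\log R')$ close pairs.

For any finite set of points, the number of close pairs is within a factor $3$ of $\sum_jn_j^2$, where $n_j$ counts the points with $\Phi\in[j\delta,(j+1)\delta)$. The triangle inequality in $\ell^2$ combines the pieces into a geometric sum. This proves item 1.

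**Step 6: Empty intervals.** Take $v$ interior to $\Gamma$, and let $\mathcal E$ be the set in item 2. If $\delta\le K/R$, the bound follows from $|\mathcal E|\le R$. If $\delta\ge K$, then $\mathcal E$ is empty, since a lattice point of $\Gamma$ near $uv$ has $\Phi=u+O(1)$. By monotonicity in $\delta$, we may therefore assume that $K/R\le\delta\le1/2$, so that $R$ is large.

For every $T\ge1$ we have
$$\int_R^{2R}\!\!\int_{-T}^T|W-M|^2\,dt\,dr\ll RT\log R.\tag{9}$$
Indeed, the integrand is even in $t$. For $T\le R$, the error in (5) is $O(1)$, so the integral is $O(RT(1+A^*(R,T)))$. For $T\ge R$, it is $O(RT\,A(R,T)+R^2)$. In both cases (8) applies.

Let $\sigma_r$ be the signed measure with an atom $w(x)g(s(x)-r)$ at each $s(x)$, minus the density $\varrho(s)g(s-r)$. Then $\int e(ts)\,d\sigma_r(s)=W-M$. Put $G(r,u)=\sigma_r([u-\delta/2,u+\delta/2])$. Plancherel's theorem and (9), applied with $T=2^i/\delta$ for $i\ge0$, give
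$$\int_R^{2R}\!\!\int_{\mathbb R}|G|^2\,du\,dr\le\int_R^{2R}\!\!\int_{\mathbb R}|W-M|^2\min(\delta^2,t^{-2})\,dt\,dr\ll\delta R\log R .$$
If $u\in\mathcal E$, then by (3) the interval defining $G$ contains no atom. Hence $|G(r,u)|\gg\delta R^{1/2}$ whenever $|r-u|\le1/4$. The left side is therefore $\gg|\mathcal E|\,\delta^2R$, which proves item 2. □

The logarithm in item 1 cannot be removed. For the Euclidean norm on the first quadrant, there are $\asymp R^2\log R$ pairs with $|x|=|x'|\le R$ [15].

Now let $f$ be curved. Call $v$ *regular* if $F(v)\ne0$ and the level curve of $F$ has non-zero curvature at $v$. Where $F\neq0$, this curvature vanishes exactly when the homogeneous polynomial $F_{yy}F_z^2-2F_{yz}F_yF_z+F_{zz}F_y^2$ does. That polynomial is not zero. Otherwise a curve $F=\pm1$ would contain a segment of some line $\ell=1$, and homogeneity would give $F=\pm\ell^d$. So all but finitely many directions are regular.

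On a sector of regular points with $F>0$, Theorem 1 applies to
$$\Phi=|f|^{1/d}=F^{1/d}+\frac{F_1}{d\,F^{1-1/d}}+O(1/|x|),$$
where $F_1$ is the part of $f$ of degree $d-1$. Where $F<0$, we apply it to $-f$.

**Corollary 1.** Let $f$ be curved, and let $\Gamma$ be a sector of regular points on which $F>0$. For $U\ge2$ and $0<h\le U$, the set of $u\in[U,2U]$ at distance more than $h$ from $f(\Gamma\cap\mathbb Z^2)$ has measure $O(h^{-1}U^{2-2/d}\log U)$.

*Proof.* We may assume that $U$ is large. Put $R=U^{1/d}$ and $\delta=h/(KR^{d-1})$. If $|\Phi(x)-u^{1/d}|\le\delta$, then $f(x)>0$ and $|f(x)-u|\le h$. Apply item 2 of Theorem 1. The change of variable multiplies measures by $O(R^{d-1})$. □

**Corollary 2.**

1. For fixed real $\alpha\ne0,1$, and for $R\ge2$ and $\delta>0$, inequality (1) has $O(\delta R^3+R^2\log R)$ solutions.
2. Fix $d\ge2$, and let $U\ge2$ and $1\le h\le U$. For all but $O(h^{-1}U^{2-2/d}\log U)$ integers $n\in(U,2U]$, the interval $(n,n+h]$ contains a sum of two positive $d$-th powers.

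*Proof.* The curve $y^\alpha+z^\alpha=1$ has non-zero curvature for $y,z>0$. Item 1 follows from Theorem 1 with $\Phi=(y^\alpha+z^\alpha)^{1/\alpha}$ on the sector $1/2\le z/y\le2$, $y>0$.

Item 2 is trivial for $h<8$. Otherwise, each exceptional $n$ gives a unit interval starting at $n+h/2$ whose points are more than $h/4$ away from all such sums. Apply Corollary 1 to $y^d+z^d$ on $[U,2U]$ and $[2U,4U]$. □

Item 2 gives the exponent suggested in [9]; for cubes it replaces $7/18$ by $1/3$. No smaller exponent is possible, since there are only $O(U^{2/d})$ such sums up to $3U$.

## 7 Optimal Privacy of Polynomials

**Definition 4.** The *threshold exponent* of $f$ is
$$\tau=\begin{cases}d-2&\text{if $f$ is curved,}\\ d-1&\text{if $f$ is flat and }q_2=0,\\ \deg(q_2f_y-q_1f_z)&\text{if $f$ is flat and }q_2\ne0,\end{cases}$$
where the zero polynomial has degree $-1$.

For curved $f$, put $P(\theta)=F(1,\theta)$. The *contact order* $k$ is the largest order to which $P-P(\theta_0)$ vanishes at $\theta_0$, over all $\theta_0\ge0$ with $P(\theta_0)\ne0$.

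Finally, put $\mu=\min(N,\,1+N^d/L)$ and
$$\Theta=\begin{cases}\mu^{1-1/k}&\text{if $f$ is curved and }k\ge2,\\ \log2\mu&\text{if $f$ is curved, $k=1$ and }F(0,1)=0,\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 2.** Under Assumption 1, let
$$\mathcal V=\min\Big(1,\frac{N^\tau}{L}\Big)+\frac{\Theta}{N}.$$

1. If $f$ is flat, or if $L\ge N^{d-2}\log N$, then $\mathrm H_\Delta=-\log\mathcal V+O(1)$.
2. If $f$ is curved and $L\le N^{d-2}\log N$, then
$$-\log\mathcal V-O(1)\le\mathrm H_\Delta\le\log\log N+O(1).$$

The first term of $\mathcal V$ reflects typical inputs. The second reflects blind guessing, together with inputs at which $z$ has unusually little influence on the output.

*Proof.* We treat curved $f$ here and flat $f$ in Appendix A. We show that
$$\min\Big(\frac{N^2}{\log N},\frac{N^d}L\Big)+N\Theta\ \ll\ S_N\ \ll\ \frac{N^d}L+N\Theta .\tag{10}$$
Both bounds change by at most a constant factor when $N$ is halved. Together with $S_N\le N^2$, they therefore give the theorem by Lemma 1. We may assume that $N$ is large.

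**Lower bound from spacing.** Choose a sector $\Gamma$ of regular points inside the open quadrant. Suppose that $F>0$ on it; the other sign is symmetric. With $U=N^d/K$, every lattice point of $\Gamma$ with $f\le3U$ lies in $\mathbb D$. By Corollary 1, for some $h\ll N^{d-2}\log N$, at least half of $[U,2U]$ is within $h$ of $f(\mathbb D)$. So $f(\mathbb D)$ meets at least $U/(2L+4h)$ blocks. Lemma 2(1) gives the first term of (10).

**Lower bound $N\Theta$.** Since $S_N\ge N$, we may assume that $\mu$ is large and that one of the first two cases of $\Theta$ applies. Then $L+N^{d-1}\ll N^d/\mu$.

Suppose that $k\ge2$ is attained at $\theta_0$. Put $\epsilon=1/(2\theta_0+2)$ and
$$\Omega=\{(y,z)\in\mathbb Z^2:\ \epsilon N\le y\le2\epsilon N,\ \ 0<z-\theta_0y\le\epsilon N\mu^{-1/k}\}\subseteq\mathbb D.$$
Since $N\mu^{-1/k}\ge\sqrt N$, we have $|\Omega|\asymp N^2\mu^{-1/k}$. On $\Omega$ we have $f=P(\theta_0)y^d+O(N^d/\mu)$. Two points mapped into one block therefore satisfy $|y-y'|\ll N/\mu$. Lemma 2(3) gives $S_N\gg N\mu^{1-1/k}$.

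Suppose next that $F(0,1)=0$. Write $F=y^jG$ with $G(0,1)\ne0$ and $1\le j<d$. For a small constant $\epsilon$, we have $|F|\asymp N^d(y/N)^j$ when $y\le\epsilon N$ and $N/2\le z\le N$. Let $y$ run through the powers of a large integer $K$ in $[KN\mu^{-1/j},\epsilon N]$. There are $\gg\log\mu$ of them. At these points $|F|\gg K(L+N^{d-1})$, so $|f|\asymp|F|$, and different values of $y$ lead to different blocks. Lemma 2(3) gives $S_N\gg N\log\mu$.

**Upper bound.** Put $B=K(N^{d-1}+L)$. The points with $|F|\le B$ are mapped into $O(B/L)$ blocks, so they contribute $O(N^d/L+N)$.

For the other points we use $f_z=F_z+O(|x|^{d-2})$. By compactness and subadditivity, it suffices to treat a thin sector around each direction $v$ of the closed quadrant. We fix these sectors before choosing $K$. Since $F_z(0,1)=dF(0,1)$, the following three cases are exhaustive.

*Case 1: $F_z(v)\ne0$, or $v=(1,\theta_0)$ with $P(\theta_0)=0$.* Here $|F_z|\gg|F|^{1-1/d}$. This is clear if $F_z(v)\ne0$. At a root of order $j\le d$, it follows from
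$$|F|\asymp y^d|z/y-\theta_0|^j,\qquad|F_z|\asymp y^{d-1}|z/y-\theta_0|^{j-1}.$$
In particular $|F_z|\gg|F|/N\ge KN^{d-2}$, so $|f_z|\gg|F_z|$. By Lemma 2(2), the range $U<|F|\le2U$ contributes $O(U/L+U^{1/d})$. Summing over $U=2^iB\ll N^d$ gives $O(N^d/L+N)$.

*Case 2: $v=(0,1)$ and $F(v)=0$.* With $F=y^jG$ as above, we have $F_z/F=G_z/G\asymp1/z$. Again $|f_z|\gg|F|/N$, so each dyadic range contributes $O(U/L+N)$. There are $O(\log2\mu)$ ranges, because $N^d/B\le\mu$. Finally, $\log2\mu\ll\Theta$ whenever this case occurs.

*Case 3: $v=(1,\theta_0)$ with $P(\theta_0)\ne0$ and $P'(\theta_0)=0$.* Let $j\in[\![2;k]\!]$ be the order of $P-P(\theta_0)$ at $\theta_0$. Consider a range $R\le y<2R$, with $R\le N$ a power of $2$. There $|F|\asymp R^d$, so $|F|>B$ forces $R^d\ge L$. Put $\nu=\min(R,R^d/L)$, so that $1\le\nu\le\mu$.

At points with $|z/y-\theta_0|\ge K\nu^{-1/j}$, we have
$$|F_z|\gg KR^{d-1}\nu^{1/j-1}\ge KR^{d-2}.$$
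Hence $|f_z|\gg R^{d-1}\nu^{1/j-1}$. By Lemma 2(2), these points contribute $O(R^d/L+R\nu^{1-1/j})$.

Among the remaining points, each $y$ occurs $O(R\nu^{-1/j})$ times. There are $O(R)$ values of $y$ and $O(R^d/L)$ blocks. Using the smaller of these two counts bounds their contribution by $O(R\nu^{1-1/j})$.

Summing over $R$ gives $O(N^d/L+N\mu^{1-1/k})$, which completes (10). □

## 8 Reconstruction and Exact Asymptotics

Low min-entropy can be caused by a small share of the inputs. The next theorem shows that, below the threshold, almost all inputs are exposed.

**Theorem 3.** Under Assumption 1, let $f$ be curved and $\epsilon>0$. There is a constant $C$ with the following property. Whenever $L\le N^{d-2}\log N$, one can assign to each published value a list of at most $C\log N$ input pairs such that, for every $\Delta$-mechanism, the list contains $X$ with probability at least $1-\epsilon$.

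*Proof.* We may assume that $N$ is large. Remove from $\mathbb D$ thin sectors around the non-regular directions, and the disc $|x|\le N/K$. We can arrange that the removed points have probability at most $\epsilon/2$. The remainder $\Omega$ is covered by finitely many sectors of regular points.

Within one of these sectors, two points of $\Omega$ mapped into the same block satisfy $|\Phi(x)-\Phi(x')|\ll(\log N)/N$. Let $n_I$ be the number of points of $\Omega$ mapped into block $I$. Theorem 1, with the Cauchy–Schwarz inequality across sectors, gives
$$\sum_In_I^2\ll_\epsilon N^2\log N.$$

Given a published value, list the points of $\Omega$ mapped into the at most two compatible blocks. Omit any block with $n_I>\frac12C\log N$. Over all blocks, the omitted points number $O_\epsilon(N^2/C)$. For large $C$, their probability is at most $\epsilon/2$. □

Above the threshold we can also identify the constant.

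**Theorem 4.** Let $f$ be curved, and assume that $F_z$ has no zero on $[0,1]^2\setminus\{0\}$. Let $X$ be uniform on $\mathbb D$, and put $\rho=\max_{[0,1]^2}F-\min_{[0,1]^2}F$. Suppose that $N\to\infty$, $L/(N^{d-2}\log N)\to\infty$ and $L/N^{d-1}\to0$. Then both $\mathrm V_\Delta$ and $\mathrm V_\Delta^{trunc}$ are
$$(1+o(1))\,\frac{\rho N^{d-2}}{L}.$$

*Proof.* Put $R=\lceil KL^{1/(d-1)}\rceil=o(N)$. In the real quadrant, $|f_z|\ge L$ wherever $\max(y,z)\ge R$. So the points outside $[\![1;R]\!]^2$ contribute at most $1$ per block to $S_N$, and there are at most $(\rho+o(1))N^d/L$ blocks.

Our hypothesis gives $\Theta=1$. By (10), the remaining points contribute $S_R\ll R=o(N^d/L)$. This proves the upper bound for $\mathrm V_\Delta^{trunc}=S_N/N^2$.

For the lower bound we use the greedy argument of [1, Theorem 4]. Let $o_1=\min f(\mathbb D)$, and let $o_{i+1}$ be the least element of $f(\mathbb D)$ that is at least $o_i+L$. Suppose that this produces $n$ values, and choose one preimage of each. No published value is compatible with two of these preimages, so $\mathrm V_\Delta\ge n/N^2$.

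Put $h=(LN^{d-2}\log N)^{1/2}=o(L)$. The $n$ intervals $[o_i-h,o_i+L+h]$ cover the $h$-neighbourhood of $f(\mathbb D)$. It remains to show that this neighbourhood has measure at least $(\rho-o(1))N^d$.

Suppose that $\max F>0$. Choose a regular $v\in(0,1)^2$ with $F(v)$ as close to $\max F$ as desired. Choose a thin sector $\Gamma$ of regular points around $v$ such that $\{x\in\Gamma:F(x)\le F(v)\}\subset(0,1)^2$.

Fix $\epsilon>0$. By Corollary 1, all of $[\epsilon N^d,(F(v)-\epsilon)N^d]$, except a set of measure $o(N^d)$, is within $h$ of values $f(x)$ with $x\in\Gamma\cap\mathbb Z^2$. For large $N$, such points satisfy $F(x)\le F(v)N^d$, so they lie in $\mathbb D$.

If $\min F<0$, argue in the same way with $-f$. Since $F(0)=0$, the two ranges together have length arbitrarily close to $\rho N^d$. □

## 9 Evaluation

Table 1 lists the parameters of Theorem 2 for several polynomials. The entries are read off from Definition 4.

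**Table 1.** Parameters of the privacy law.

| $f$ | Type | $\tau$ | $\Theta$ |
|---|---|---|---|
| $2y+3z$ | flat | $-1$ | $1$ |
| $y^2+z$ | flat | $1$ | $1$ |
| $(y+z)^3+y$ | flat | $0$ | $1$ |
| $y^2+yz+z^2$ | curved | $0$ | $1$ |
| $yz$ | curved | $0$ | $\log2\mu$ |
| $y^2+z^2$ | curved | $0$ | $\mu^{1/2}$ |
| $y^3+z^3$ | curved | $1$ | $\mu^{2/3}$ |

**Example 1.** Experiment E1 of [1] uses quadratics with leading form $ay^2+bz^2+cyz$, where $a,b,c>0$. Suppose that $c^2\ne4ab$ and that the inputs are uniform. When $L/\log N\to\infty$ and $L=o(N)$, Theorem 4 gives
$$\mathrm H_\Delta=\log\frac{2\Delta+1}{a+b+c}+o(1).$$
In this range, optimising the mechanism gains only $o(1)$ bits over truncation.

**Example 2.** For $y^3+z^3$ and $\Delta=N$, the general bound of [1] permits a gain of about $\log N$ bits. Theorem 2 shows that at most $\log\log N+O(1)$ bits remain.

**Example 3.** For $y^2+z^2$, we have $\mathrm H_\Delta=\log L+O(1)$ when $\log N\le L\le\sqrt N$. The entropy then stays at $\frac12\log N+O(1)$ throughout $\sqrt N\le L\le N$. It equals $\frac12\log L+O(1)$ when $N\le L\le N^2$. So a large increase in distortion can buy almost nothing, even above the threshold.

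This example also shows that an error of order $\log\log N$ occurs. For uniform inputs and $\Delta=0$, we have $\mathcal V\asymp1$ and $\mathrm V_0=|f(\mathbb D)|/N^2$. Landau [10] proved that $O(U/\sqrt{\log U})$ integers up to $U$ are sums of two squares. Hence $\mathrm H_0\ge\frac12\log\log N-O(1)$.

## 10 Discussion and Future Works

**Small distortions.** For curved $f$ and $L\le N^{d-2}\log N$, Theorem 2 confines the entropy to a window of width at most $\log\log N+O(1)$. Our argument does not locate an individual polynomial within that window. Doing so requires more than curvature, as Example 3 indicates.

**Deceitful adversaries.** Colluding parties may choose their own inputs. If one fixed choice leaves a curved polynomial in the two honest inputs, Theorem 3 applies, even if the mechanism is tailored to that choice. Our constants depend on the coefficients, so we make no claim about coefficients that grow with $N$.

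**Limitations and applicability.** The results are asymptotic in $N$, and the attacker's running time is not restricted. They do not cover modular wrap-around, highly concentrated priors, or three or more honest inputs. The last case contains a classical difficulty. For $y_1^3+y_2^3+z^3$, with uniform inputs and $\Delta=0$, the vulnerability of $(Y_1,Y_2)$ is $N^{-3}$ times the number of distinct sums of three cubes of integers in $[\![1;N]\!]$. Our method does not determine that number.

## 11 Conclusion

For a fixed polynomial in two inputs with near-uniform priors, the privacy obtainable under a hard distortion bound can be read from the polynomial itself, to within $\log\log N+O(1)$ bits. Curved polynomials of degree $d$ reveal almost all of both inputs until the distortion passes about $N^{d-2}$. Beyond $N^{d-2}\log N$, the law is accurate to a constant number of bits. At every distortion, truncation is within one bit of the best mechanism.

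## Appendix

### A Proof of Theorem 2 for Flat Polynomials

Write $F=c\ell^d$ with $\ell=q_1y+q_2z$. By Lemma 1, it suffices to show for large $N$ that
$$S_N\asymp\min(N^2,\,N^{\tau+2}/L)+N.$$
Recall that $N\le S_N\le N^2$.

**The case $q_2=0$.** Here $\tau=d-1$. The outputs meet $O(1+N^d/L)$ blocks, so Lemma 2(1) gives the upper bound.

For the lower bound, restrict to $y\ge N/2$. Since $f=\pm cy^d+O(N^{d-1})$, two points mapped into one block satisfy $|y-y'|\ll1+L/N^{d-1}$. Apply Lemma 2(3).

**The case $q_2\ne0$: upper bound.** Let $D=q_2\partial_y-q_1\partial_z$. Since $DF=0$, we have $\tau\le d-2$. Every homogeneous part of $f$ of degree greater than $\tau+1$ is annihilated by $D$, so it is a multiple of a power of $\ell$. Therefore
$$f=Q(\ell)+G(y,z),\qquad\deg Q=d,\quad\deg G\le\tau+1 .$$

Put $B=K(N^{\tau+1}+L)$. Where $|\ell|^d\le B$ we have $|f|\ll B$. By Lemma 2(1), these points contribute $O(N+N^{\tau+2}/L)$.

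Split the other points into ranges $R<|\ell|\le2R$, with $R=2^iB^{1/d}\ll N$. In each range $R$ is large and $R^{d-1}\gg R^d/N\ge KN^\tau$. Hence
$$|f_z|=|q_2Q'(\ell)+O(N^\tau)|\gg R^{d-1}.$$
If $R^{d-1}\le L$, Lemma 2(2) bounds the contribution by $O(R^d/L+R)=O(R)$. Otherwise each block contributes $O(1)$. The form $\ell$ takes $O(R)$ values, and for each of them $f$ varies by $O(N^{\tau+1})$. The contribution is then $O(R(1+N^{\tau+1}/L))$. Summing over $R$ gives $S_N\ll N+N^{\tau+2}/L$.

**The case $q_2\ne0$: lower bound.** If $\tau=-1$ or $L>N^{d-1}$, then $S_N\ge N$ suffices. Otherwise, choose a closed square in $(0,1)^2$ on which neither $\ell$ nor the leading form of $Df$ vanishes. Let $\Omega$ be the set of lattice points in its dilate by $N$, so that $|\Omega|\gg N^2$.

On $\Omega$, the form $\ell$ has constant sign, $|\ell|\asymp N$, and $f=c\ell^d+O(N^{d-1})$. The points mapped into one block therefore lie on $O(1)$ lines of constant $\ell$. Along each such line, $f$ is monotone within the dilated square, with increments $\gg N^\tau$ between consecutive lattice points. So each block receives $O(1+L/N^\tau)$ points. Lemma 2(1) gives $S_N\gg N^2/(1+L/N^\tau)$, as required. □
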